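# Certifying PAC Guarantees for Doubly Robust Back-Door and Front-Door Estimators with Discrete Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

PAC bounds for doubly robust estimators depend on $\chi^2$ divergences between the fitted models and the truth, which the user does not know. We ask how short a confidence interval can be when the models are good, if it must stay valid when they are not. We study the back-door and generalized front-door settings with a binary treatment, a covariate with $d$ values and unknown distribution, positivity, and bounded conditional second moments.

If one side of the doubly robust pair is exact, certifying accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2}+\min\{d^{3/4}/\varepsilon,\ d^{2/3}/\varepsilon^{4/3}\})$ samples. Making both sides exact does not lower this order. If only the expected product of the divergences vanishes, it takes $\Theta(\varepsilon^{-2}+\min\{d^{7/8}/\varepsilon,\ d^{6/7}/\varepsilon^{8/7}\})$ samples. If a model of the covariate is also supplied and all models are exact, it takes $\Theta(\varepsilon^{-2}+\sqrt d/\varepsilon)$. For inexact conditional models we determine the optimal length up to one logarithmic factor.

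## 1 INTRODUCTION

The effect of a treatment $A$ on an outcome $Y$ can often be computed from observational data and a causal diagram [Pearl, 1995]. If a covariate $X$ meets the back-door (BD) criterion, the mean outcome under $\mathrm{do}(A=1)$ is

$$\psi^*=\sum_x \Pr(x)\,\mathbb E[Y\mid A=1,x].$$

If $A$ and $Y$ share a hidden cause but a suitable mediator $Z$ is observed, the generalized front-door (FD) formula gives

$$\psi^*=\sum_{a,z,x}\Pr(a,x)\Pr(z\mid A=1,x)\,\mathbb E[Y\mid a,z,x].$$

Both quantities have doubly robust (DR) estimators, which combine $n$ observations with fitted models of the conditional distributions [Robins et al., 1994, Fulcher et al., 2020].

Wang et al. [2024] bound the error of these estimators by $\chi^2$ divergences between the models and the truth. In the BD case, the part of their bound that does not shrink with $n$ is the expectation over $x$ of the product of two divergences. When this term is at most $1/n$, the estimator has root-$n$ accuracy however many values $X$ takes. This happens, for example, if at each $x$ one of the two models is right, even when both are wrong overall.

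A user cannot evaluate such a bound, since it involves the true distribution. The models may also come from another population or from an interested party. With an unrestricted covariate nothing can be done about this [Robins and Ritov, 1997]. With a covariate taking $d$ values, one can discard the models and obtain BD error of order $n^{-1/2}+d/n$ [Zeng et al., 2024]. Existing model checks can refute a claimed accuracy, but passing them does not establish it [Liu et al., 2020, 2024].

In this paper, we ask how much of the DR guarantee can be *certified* from the data. We give one interval that is valid for all models and shrinks when they are good, together with lower bounds against every valid procedure. Certification is itself doubly robust, but the form of the guarantee matters. A small constant accuracy can be certified from order $d^{2/3}$ samples when one model is right everywhere. It takes order $d^{6/7}$ samples when the right model varies with $x$.

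## 2 OUR RESULTS

Throughout, $X\in[d]$ has an arbitrary unknown distribution and $A\in\{0,1\}$. The models are fixed independently of the $n$ i.i.d. observations. Constants $c,C>0$ depend only on the parameters $\mu\le 1/4$ and $V\ge1$ below, and may change between lines.

A *certifier* maps the models and the sample to an interval. It must contain $\psi^*$ with probability at least $0.9$ for **every** distribution satisfying the stated assumption and **every** choice of models.

Let $\mathcal C$ be a set of (distribution, models) pairs. We write $r^*(\mathcal C)$ for the infimum of all $r$ such that some certifier has half-length at most $r$, with probability at least $0.9$, on each pair in $\mathcal C$.

**Back-door adjustment** Let $A(x)$ and $Y(1,x)$ be the true conditional laws, and let hats denote their models. Put

$$D_1(x)=\chi^2\big(\widehat A(x)\,\|\,A(x)\big),\qquad D_2(x)=\chi^2\big(\widehat Y(1,x)\,\|\,Y(1,x)\big).$$

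For a tolerance $\tau\in[0,\infty]$, we consider three meanings of "good models":

- $\mathrm{ALL}(\tau)$: both $\mathbb E_xD_1$ and $\mathbb E_xD_2$ are at most $\tau$.
- $\mathrm{ONE}(\tau)$: at least one of them is at most $\tau$.
- $\mathrm{PROD}(\tau)$: $\mathbb E_x[D_1D_2]\le\tau$. This is the mixed-bias term of Wang et al. [2024].

With $\kappa=\min\{n,d\}$, define

$$\rho_j(\tau)=\min\left\{1,\ \frac1{\sqrt n}+\frac dn\Big(\frac{\sqrt\kappa}{d}\Big)^{1/j}+\frac dn\min\Big\{1,\frac{n\tau}{d}\Big\}^{1/j}\right\}.$$

Let $\underline\rho_j(\tau)$ be the same expression with the last summand divided by $\log(2d)$. The two agree up to a constant factor when $\tau\le\sqrt\kappa/n$, which includes $\tau\le1/n$.

**Assumption 2.1.** *For all $x$, $\Pr[A=1\mid x]\ge\mu$ and $\mathbb E[Y^2\mid A=1,x]\le V$.*

**Theorem 2.2.** *Under Assumption 2.1, for all $n$, $d$ and $\tau$,*

$$c\,\underline\rho_2(\tau)\le r^*(\mathrm{ALL}(\tau))\le r^*(\mathrm{ONE}(\tau))\le C\rho_2(\tau),$$

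$$c\,\underline\rho_4(\tau)\le r^*(\mathrm{PROD}(\tau))\le C\rho_4(\tau).$$

*A single certifier, which does not know $\tau$, attains all the upper bounds.*

The first line shows that a second accurate model improves a certificate by at most a logarithmic factor, and by at most a constant when $\tau\le1/n$. Setting $\tau=0$ and solving for $n$ gives the sample complexities in the abstract, for all $\varepsilon$ below a constant.

**Front-door adjustment** Here the mediator model forms one side of the DR pair, and the treatment and outcome models form the other:

$$D_1(x)=\mathbb E_{a\mid x}\,\chi^2\big(\widehat Z(a,x)\|Z(a,x)\big),$$

$$D_2(x)=\chi^2\big(\widehat A(x)\|A(x)\big)+\mathbb E_{a,z\mid x}\,\chi^2\big(\widehat Y(a,z,x)\|Y(a,z,x)\big).$$

**Assumption 2.3.** *For all $a,z,x$, $\Pr[A=a\mid x]\ge\mu$, $\Pr[Z=z\mid a,x]\ge\mu$ and $\mathbb E[Y^2\mid a,z,x]\le V$.*

In particular, the mediator takes at most $1/\mu$ values.

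**Theorem 2.4.** *Under Assumption 2.3, the upper bounds of Theorem 2.2 hold for the FD effect, again with a single certifier. The lower bounds hold already for a binary mediator.*

**A model of the covariate** Neither DR estimator uses a model $\widehat P_X$ of the covariate distribution. Such a model nevertheless helps a certifier, even though it is untrusted too. Let $\mathrm{FULL}(\tau)$ mean that $\mathrm{ALL}(\tau)$ holds and $\chi^2(P_X\|\widehat P_X)\le\tau$.

**Theorem 2.5.** *Under Assumption 2.1 (BD) or Assumption 2.3 (FD, with a binary mediator for the lower bound),*

$$c\min\Big\{1,\frac1{\sqrt n}+\frac{\sqrt d}{n}\Big\}\le r^*(\mathrm{FULL}(\tau))\le C\min\Big\{1,\frac1{\sqrt n}+\frac{\sqrt d}n+\tau\Big\}.$$

The table collects the consequences for both settings. The middle column is the optimal half-length apart from the term $n^{-1/2}$ and the cap at $1$. The first three rows are tight up to constants, and the last two up to logarithmic factors.

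| Quality of the models | Certified accuracy | Root-$n$ certifiable iff |
|---|---|---|
| $\mathrm{FULL}(n^{-1/2})$ | $\sqrt d/n$ | $d\lesssim n$ |
| $\mathrm{ONE}(1/n)$, or all conditional models exact | $\min\{d^{3/4}/n,\ d^{1/2}/n^{3/4}\}$ | $d\lesssim n^{2/3}$ |
| $\mathbb E_x[D_1D_2]\le1/n$ | $\min\{d^{7/8}/n,\ d^{3/4}/n^{7/8}\}$ | $d\lesssim n^{4/7}$ |
| $\mathbb E_xD_1\cdot\mathbb E_xD_2\le1/n$ | $\min\{d/n,\ d^{1/2}/n^{3/4}\}$ | $d\lesssim n^{1/2}$ |
| arbitrary | $d/n$ | $d\lesssim n^{1/2}$ |

The fourth row follows because its class lies between $\mathrm{ALL}(n^{-1/2})$ and $\mathrm{ONE}(n^{-1/2})$. It is the usual rate condition of double machine learning [Chernozhukov et al., 2018], met when every model has $L^2$ error of order $n^{-1/4}$. Up to logarithms, this condition guarantees a root-$n$ certificate only in the range where no models are needed. Adding a covariate model of the same quality extends the range from $\sqrt n$ to $n$.

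## 3 CONCLUSION

For discrete covariates and under positivity, we have determined how much of the DR guarantee can be certified in the BD and FD settings. The expectation of a product of divergences and the product of their expectations lead to different rates. A model of the covariate gives a polynomial saving. For conditional models with $\tau>\sqrt\kappa/n$, a factor $\log(2d)$ remains between our bounds. We have not optimized the dependence on $\mu$ and $V$.

## References

J. Acharya, C. Daskalakis, and G. Kamath. Optimal testing for properties of distributions. *NeurIPS*, 2015.

S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.

C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

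S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 2018.

A. Chiesa and T. Gur. Proofs of proximity for distribution testing. *ITCS*, 2018.

D. Choo, C. Squires, A. Bhattacharyya, and D. Sontag. Probably approximately correct high-dimensional causal effect estimation given a valid adjustment set. arXiv:2411.08141, 2024.

C. Daskalakis, G. Kamath, and J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018.

I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

I. R. Fulcher, I. Shpitser, S. Marealle, and E. J. Tchetgen Tchetgen. Robust inference on population indirect causal effects: the generalized front door criterion. *JRSS B*, 2020.

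S. Goldwasser, G. N. Rothblum, J. Shafer, and A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.

Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

S. Kamath, A. Orlitsky, D. Pichapati, and A. T. Suresh. On learning distributions from their samples. *COLT*, 2015.

L. Liu, R. Mukherjee, and J. M. Robins. On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statistical Science*, 2020.

L. Liu, R. Mukherjee, and J. M. Robins. Assumption-lean falsification tests of rate double-robustness of double-machine-learning estimators. *Journal of Econometrics*, 2024.

M. G. Low. On nonparametric confidence intervals. *Annals of Statistics*, 1997.

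L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

J. Pearl. Causal diagrams for empirical research. *Biometrika*, 1995.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

Y. Wang, A. Bhattacharyya, J. Tian, and N. V. Vinodchandran. PAC style guarantees for doubly robust generalized front-door estimator. 2024.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

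## A RELATED WORK

Structure-agnostic theory expresses the best estimation error through the errors of black-box learners [Balakrishnan et al., 2023, Gu et al., 2026, Hu and Simchi-Levi, 2026]. Those errors are assumed to be small, whereas a certifier must establish what it needs from the data. The closest question is that of Liu et al. [2020, 2024], who estimate a projection of the DR bias. Their tests can refute a claimed accuracy but cannot certify it.

For discrete covariates, Choo et al. [2024] give PAC bounds for BD adjustment without models. Zeng et al. [2024] prove the BD case of the last row of our table, and obtain $\sqrt d/n$ terms under additional structure taken on trust.

Our formulation follows adaptive confidence intervals [Low, 1997] and PAC verification [Goldwasser et al., 2021]. Given a claimed description of a whole distribution on $O(d)$ points, the generic protocol of Chiesa and Gur [2018] uses $O(\sqrt d/\varepsilon^2)$ samples. Theorem 2.5 lowers this to $O(\sqrt d/\varepsilon+\varepsilon^{-2})$ for causal effects. Its upper bound combines double robustness with the $\chi^2$ testing method of Acharya et al. [2015] and Daskalakis et al. [2018].

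The main techniques come from distribution testing. The term $d^{2/3}/\varepsilon^{4/3}$ is familiar from closeness testing [Chan et al., 2014]. The exponents $6/7$ and $7/8$, and the use of four observations per cell, appear in the conditional independence test of Canonne et al. [2018]. They recur here because both null hypotheses are quadratic equations within each cell. Both testing problems also require $\sqrt d/\varepsilon^2$ samples. We avoid that cost by correcting the estimate on well-sampled cells instead of testing the models to precision $\varepsilon$ there.

Our lower bounds use masking by heavy cells [Diakonikolas and Kane, 2016, Canonne et al., 2018] and moment matching [Wu and Yang, 2016, Canonne et al., 2022]. Hiding a violation of the null is not enough for our purpose: the hidden violation must also move $\psi^*$.

## B MODEL DESCRIPTION

Write $p_x=\Pr[X=x]$ and $\pi(x)=\Pr[A=1\mid x]$. We call each value of $x$ a *cell*, and suppress it when it is fixed. In both settings $\psi^*=\sum_xp_xF(x)$, where

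$$F(x)=\mathbb E[AY\mid x]+(1-\pi(x))\,g(x)\tag{1}$$

for a function $g$ specified below.

The certifier uses only the models' probabilities and outcome means. It clips the probabilities $\hat\pi,\hat q$ to $[\mu,1]$ and the means $\hat m$ to $[-\sqrt V,\sqrt V]$, which can only reduce their errors. In each setting we define the DR score $\phi$, its conditional bias $b(x)=\mathbb E[\phi\mid x]-F(x)$, and two residual vectors $R_1,R_2$.

### B.1 BACK-DOOR ADJUSTMENT

Let $g(x)=m(x)=\mathbb E[Y\mid A=1,x]$. Then

$$\phi=\hat m+\frac{A(Y-\hat m)}{\hat\pi},\qquad b=\frac{(\pi-\hat\pi)(m-\hat m)}{\hat\pi}.$$

The residuals are $R_1=A-\hat\pi$ and $R_2=A(Y-\hat m)$.

### B.2 FRONT-DOOR ADJUSTMENT

Let $q_a(z)=\Pr[Z=z\mid a,x]$, $m_a(z)=\mathbb E[Y\mid a,z,x]$ and $g=\sum_zq_1(z)m_0(z)$. With $\tilde m=\hat\pi\hat m_1+(1-\hat\pi)\hat m_0$, the score of Fulcher et al. [2020] is

$$\phi=\sum_z\hat q_1(z)\hat m_A(z)+\frac A{\hat\pi}\Big(\tilde m(Z)-\sum_z\hat q_1(z)\tilde m(z)\Big)+\frac{\hat q_1(Z)}{\hat q_A(Z)}\big(Y-\hat m_A(Z)\big).$$

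Taking expectations gives

$$\begin{aligned}b={}&(1-\pi)\sum_z\Big[\frac{\hat q_1}{\hat q_0}(q_0-\hat q_0)-(q_1-\hat q_1)\Big](z)\,(m_0-\hat m_0)(z)\\&+\frac{\pi-\hat\pi}{\hat\pi}\sum_z\hat m_0(z)\,(q_1-\hat q_1)(z).\end{aligned}$$

The residual $R_1$ has coordinates $1[A=a](1[Z=z]-\hat q_a(z))$. The residual $R_2$ has coordinates $A-\hat\pi$ and $1[A=a,Z=z](Y-\hat m_a(z))$.

**Lemma B.1.** *In either setting, let $e_\ell(x)=\|\mathbb E[R_\ell\mid x]\|^2$ for $\ell=1,2$. Then*

$$\mathbb E\big[\phi^2+\|R_1\|^2+\|R_2\|^2\mid x\big]\le C,\qquad e_\ell\le C\min\{1,D_\ell\},\qquad b^2\le Ce_1e_2 .$$

*Proof.* The first bound follows from clipping and the moment assumption. Each coordinate of $\mathbb E[R_\ell\mid x]$ is a parameter error multiplied by a probability in $[\mu^2,1]$. The second bound therefore follows from $(\mathbb E_{\widehat P}f-\mathbb E_Pf)^2\le\mathrm{Var}_P(f)\,\chi^2(\widehat P\|P)$. For the third, $b$ is a sum of boundedly many terms. Each is a bounded multiple of one error from side 1 times one error from side 2. ∎

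## C UPPER BOUNDS

We reserve the first $\lceil n/2\rceil$ observations as the *main sample*. From the rest we take two batches $\mathcal B,\mathcal B'$ with independent $\mathrm{Poisson}(n/8)$ sizes.

If too few observations remain, we return $[-\sqrt V,\sqrt V]$. This has probability at most $0.02$ once $n$ exceeds a constant, and for smaller $n$ the trivial interval already satisfies the theorems. We may therefore analyze the procedure as if observations never ran out. Every interval is finally intersected with $[-\sqrt V,\sqrt V]$, which gives the cap at $1$.

Within a batch, different cells are independent. Cell $x$ receives a Poisson number of observations with mean $\lambda_x=np_x/8$. We ignore cells with $p_x=0$ and put $t_x=\min\{1,\lambda_x\}$.

### C.1 THEOREMS 2.2 AND 2.4

**The center.** In the BD setting, cell $x$ has one *stratum*, its treated units. In the FD setting it has, in addition, one stratum of untreated units for each value of $Z$. Call $x$ *covered* if $\mathcal B$ meets all of its strata.

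On a covered cell, let $\bar g(x)$ be $g(x)$ with each probability or mean replaced by its average over the corresponding stratum of $\mathcal B$. Define $T$ as the main-sample average of

$$\xi=\begin{cases}AY+(1-A)\,\bar g(X)&\text{if }X\text{ is covered},\\ \phi&\text{otherwise.}\end{cases}$$

**Lemma C.1.** *$\mathrm{Var}(T)\le C/n$ and $|\mathbb ET-\psi^*|\le (C/n)\sum_xt_x|b(x)|$.*

*Proof.* Given the stratum sizes $N_s$, averages over different strata are independent and unbiased. So on a covered cell, $\bar g(x)$ is conditionally unbiased for $g(x)$, with variance at most $C\sum_s1/N_s$.

Each $N_s$ is Poisson with mean at least $\mu^2\lambda_x$. Hence

$$\mathbb E\big[1[N_s\ge1]/N_s\big]\le \frac{2}{\mu^2\lambda_x},\qquad \Pr[x\text{ uncovered}]\le Ce^{-\mu^2\lambda_x}.$$

By (1), $\mathbb E[T\mid\mathcal B]-\psi^*=\sum_xp_x\Xi_x$, where

$$\Xi_x=1[x\text{ covered}]\,(1-\pi)(\bar g-g)+1[x\text{ uncovered}]\,b.$$

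The $\Xi_x$ are independent and satisfy $\mathbb E\Xi_x^2\le C/\lambda_x$. So $\mathrm{Var}(\mathbb E[T\mid\mathcal B])\le C\sum_xp_x^2/\lambda_x\le C/n$. Also $\mathbb E\xi^2\le C$, which gives $\mathbb E\,\mathrm{Var}(T\mid\mathcal B)\le C/n$.

Finally, $\mathbb E\Xi_x=\Pr[x\text{ uncovered}]\,b(x)$, and $p_xe^{-\mu^2\lambda_x}\le Ct_x/n$. ∎

**The radius.** Let $N_x$ be the number of observations of $\mathcal B'$ in cell $x$. Let $R_\ell^{x,i}$ be the residual of the $i$-th of them. Define

$$S_\ell=\sum_{x:N_x\ge2}\langle R_\ell^{x,1},R_\ell^{x,2}\rangle,\qquad S_{12}=\sum_{x:N_x\ge4}\langle R_1^{x,1},R_1^{x,2}\rangle\langle R_2^{x,3},R_2^{x,4}\rangle .$$

For $j\in\{2,4\}$ we have $ct_x^j\le\Pr[N_x\ge j]\le t_x^j$. Consequently,

$$\mathbb ES_\ell\asymp\sum_xt_x^2e_\ell(x),\qquad \mathbb ES_{12}\asymp\sum_xt_x^4e_1(x)e_2(x).\tag{2}$$

Each summand uses an observation at most once, so Lemma B.1 bounds its second moment by $Ct_x$. All three variances are thus at most $C\sum_xt_x\le C\kappa$.

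Write $s^+=\max\{s,0\}$. For a large constant $K$, the certifier returns $T\pm\hat r$, where

$$\hat r=\frac K{\sqrt n}+\frac Kn\min\Big\{d^{1/2}\big(\min\{S_1,S_2\}^++\sqrt\kappa\big)^{1/2},\ d^{3/4}\big(S_{12}^++\sqrt\kappa\big)^{1/4}\Big\}.$$

By Chebyshev's inequality, with probability at least $0.92$ we have $|T-\mathbb ET|\le C/\sqrt n$, and each of the three statistics is within $C\sqrt\kappa$ of its mean. We work on this event.

**Validity.** Lemma B.1 gives $b^2\le Ce_\ell$ for each $\ell$, and $b^4\le Ce_1e_2$. By Hölder's inequality and (2),

$$\sum_xt_x|b(x)|\le C\min\Big\{d^{1/2}(\mathbb ES_1)^{1/2},\ d^{1/2}(\mathbb ES_2)^{1/2},\ d^{3/4}(\mathbb ES_{12})^{1/4}\Big\}.$$

Together with Lemma C.1, this gives $|T-\psi^*|\le\hat r$ for $K$ large enough, whatever the models are.

**Length.** Since $t_x^j\le\min\{1,np_x\}$, equation (2) and Lemma B.1 give

$$\mathbb ES_\ell\le C\min\{d,\ n\,\mathbb E_xD_\ell\},\qquad \mathbb ES_{12}\le C\min\{d,\ n\,\mathbb E_x[D_1D_2]\}.$$

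Substituting these into $\hat r$ bounds the half-length by $C\rho_2(\tau)$ on $\mathrm{ONE}(\tau)$ and by $C\rho_4(\tau)$ on $\mathrm{PROD}(\tau)$. ∎

### C.2 THEOREM 2.5

Let $r=\sqrt d/n$, $w_x=\max\{\hat p_x,r/d\}$ and $e=e_1+e_2$. Define the vector

$$U_x=\frac8n\sum_{\text{units of }\mathcal B\text{ in cell }x}(1,R_1,R_2)\ -\ (\hat p_x,0,0),$$

and define $U_x'$ from $\mathcal B'$ in the same way. The statistic $S=\sum_x\langle U_x,U'_x\rangle/w_x$ has mean

$$M=\sum_x\frac{(p_x-\hat p_x)^2+p_x^2e(x)}{w_x}.$$

**Concentration.** As $U_x$ is a shifted compound Poisson sum, $\mathbb E\|U_x-\mathbb EU_x\|^2\le Cp_x/n$. Put $H^2=\sum_x(p_x/w_x)^2$. Then

$$H^2\le2d+2\sum_x\frac{(p_x-\hat p_x)^2}{w_x^2}\le2d\,(1+M/r),$$

and so

$$\mathrm{Var}(S)\le C\Big(\frac{H^2}{n^2}+\frac{HM}n\Big)\le Cr^{1/2}(r+M)^{3/2}.$$

By the inequalities of Chebyshev and Young, $|S-M|\le M/2+Cr$ with probability at least $0.96$.

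**Validity.** Let $\psi_n$ be the main-sample average of $\phi$. Its variance is at most $C/n$, and its bias is at most $C\sum_xp_xe(x)$. Split the cells into three groups.

- If $p_x\ge w_x/2$, then $p_xe(x)\le2p_x^2e(x)/w_x$.
- If $p_x<w_x/2$ and $w_x=\hat p_x$, then $p_x\le2(p_x-\hat p_x)^2/w_x$.
- The remaining cells have total probability at most $r$.

Since $e\le C$, the bias is at most $C(M+r)$. Hence $\psi_n\pm K(n^{-1/2}+r+S^+)$ is valid for a large constant $K$.

**Length.** If $p_x\le2w_x$, then $p_x^2e(x)/w_x\le2p_xe(x)$. Otherwise $p_x\le2(p_x-\hat p_x)$. Therefore

$$M\le C\big(\chi^2(P_X\|\widehat P_X)+\mathbb E_xe\big),\tag{3}$$

which is at most $C\tau$ on $\mathrm{FULL}(\tau)$. ∎

**Remark.** A supplier holding $N$ observations can make the right side of (3) of order $d/N$ in expectation. It uses the add-one estimate of $P_X$ [Kamath et al., 2015] and stratum averages for the other parameters. So a supplier with $O(d/\varepsilon)$ observations can convince a user who has only $O(\sqrt d/\varepsilon+\varepsilon^{-2})$.

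## D LOWER BOUNDS

### D.1 THE HARD INSTANCES

Take $Y$ binary, with all BD models equal to $\mathrm{Bernoulli}(1/2)$. Within a cell, $(A,Y)$ has a law $P_{u,v}$ given by

$$P_{u,v}(0,0)=P_{u,v}(0,1)=\tfrac14-\tfrac u2,\qquad P_{u,v}(1,1)=\tfrac14+\tfrac u2+v,\qquad P_{u,v}(1,0)=\tfrac14+\tfrac u2-v.$$

Thus $\pi=\frac12+u$ and $F=m=\frac12+f$, where $f(u,v)=v/(\frac12+u)$. The treatment model is exact when $u=0$, and the outcome model is exact when $v=0$. Every point used below has $\pi,m\in[\frac14,\frac34]$, $D_1,D_2\le1$, and all four probabilities at most $\frac12$.

Each such instance is also an FD instance. Rename the outcome as $Z$, set $Y=Z$, and let $\widehat Y(a,z,x)$ be the point mass at $z$. The effect is unchanged and Assumption 2.3 holds. The two divergences exchange roles without increasing. It therefore suffices to treat the BD setting.

**The parametric term.** Compare $(u,v)=(0,0)$ in all cells with $(u,v)=(0,c/\sqrt n)$ in all cells, under the same $P_X$. For small $c$, the two samples are within total variation $0.1$.

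In the first case all models are exact. So with probability at least $0.8$, the interval contains $\frac12$ and has half-length at most $r$. In the second case it contains $\frac12+2c/\sqrt n$ with probability at least $0.9$. These events must intersect, so $r\ge c/\sqrt n$ for every class considered.

This proves the lower bounds of Theorems 2.2 and 2.4 for bounded $d$. In D.2 and D.3 we assume that $k=d-1$ exceeds a large constant.

**Lemma D.1.** *For $j\in\{2,4\}$ there are distributions $\nu_0,\nu_1$ of $(u,v)$ with equal moments of all total degrees below $j$, such that $\mathbb E_{\nu_0}f=0$ and $\mathbb E_{\nu_1}f=-\gamma$ for an absolute constant $\gamma>0$. Under $\nu_0$, we have $u=v=0$ if $j=2$, and $uv=0$ if $j=4$.*

*Proof.* Let $h=1/16$. For $j=2$, let $\nu_1$ be uniform on $\pm(h,h)$. Then $\gamma=\frac12(\frac17-\frac19)=\frac1{63}$.

For $j=4$, let $\nu_0$ be uniform on $(\pm\sqrt6h,0)$ and $(0,\pm\sqrt2h)$. Let $\nu_1$ give mass $\frac18$ to each of $\pm(3h,h)$ and mass $\frac38$ to each of $\pm(h,-h)$.

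Both laws are symmetric about the origin, so their moments of odd degree vanish. Both have $\mathbb Eu^2=3h^2$, $\mathbb Ev^2=h^2$ and $\mathbb Euv=0$. Finally,

$$\mathbb E_{\nu_1}f=\tfrac18\big(-\tfrac15+\tfrac37-\tfrac39+\tfrac1{11}\big)=-\tfrac2{1155}.\qquad∎$$

**Random instances.** Let $\Pi$ be a law of triples $(W,u,v)$ with $W\ge0$. Give cells $1,\dots,k$ independent triples from $\Pi$, and give cell $d$ the triple $(200n,0,0)$. Set $p_x=W_x/\sum_{x'}W_{x'}$.

Given a triple, let $\mathbf n=(n_o)_{o\in\{0,1\}^2}$ consist of independent Poisson counts with means $WP_{u,v}(o)$. Write $Q_\Pi$ for the marginal law of $\mathbf n$.

**Lemma D.2.** *Let $\Delta=|\mathbb E_{\Pi_1}[Wf]|>0$, and suppose that:*

1. *$\mathrm{TV}(Q_{\Pi_0}^{\otimes k},Q_{\Pi_1}^{\otimes k})\le0.1$;*
2. *$k\,\mathbb E_{\Pi_1}W\le2n$;*
3. *$|\mathbb E_{\Pi_0}[Wf]|\le\Delta/10$, and $\mathbb E(Wf)^2\le k\Delta^2/40000$ under both laws;*
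4. *the instance drawn from $\Pi_0$ lies in $\mathcal C$ with probability at least $0.99$.*

*Then $r^*(\mathcal C)\ge k\Delta/(2000n)$.*

*Proof.* Put $\Gamma=k\Delta/(400n)$. We have $\psi^*-\frac12=\sum_xW_xf_x/\sum_xW_x$.

By Chebyshev's inequality, the numerator is within $k\Delta/20$ of its mean with probability at least $0.99$. The denominator is at least $200n$. Under $\Pi_1$ it is at most $400n$ with probability at least $0.99$, by Markov's inequality. Hence

- $|\psi^*-\frac12|\le0.3\Gamma$ with probability at least $0.99$ under $\Pi_0$;
- $|\psi^*-\frac12|\ge0.95\Gamma$ with probability at least $0.98$ under $\Pi_1$.

Given the instance, the counts in all $d$ cells, put in random order, form an i.i.d. sample. Its size is Poisson with mean at least $200n$, and so is at least $n$ with probability at least $0.99$. Run a certifier on the first $n$ observations.

Suppose it achieves half-length $r<0.3\Gamma$ on $\mathcal C$. Then its interval lies inside $\frac12\pm0.9\Gamma$ with probability at least $0.77$ under $\Pi_0$, and at most $0.13$ under $\Pi_1$. Cell $d$ has the same law in both cases, so this contradicts condition 1. ∎

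### D.2 ZERO TOLERANCE

Fix $j$, and let $\mathcal C=\mathrm{ALL}(0)$ if $j=2$ and $\mathcal C=\mathrm{PROD}(0)$ if $j=4$. With $\kappa'=\min\{n,k\}$ and a small constant $c_0$, set

$$\theta=\frac{\kappa'}{2k},\qquad\lambda=c_0\min\Big\{\Big(\frac{\sqrt{\kappa'}}k\Big)^{1/j},\ \frac nk\Big\}.$$

For $i\in\{0,1\}$, define $\Pi_i$ as follows. With probability $\theta$, the cell is a *mask* and has triple $(1,0,0)$. Otherwise $W=\lambda$ and $(u,v)\sim\nu_i$.

Then $\Delta=(1-\theta)\lambda\gamma\ge\lambda\gamma/2$. We also have $\mathbb E_{\Pi_0}[Wf]=0$, $\mathbb E(Wf)^2\le\lambda^2$ and $k\mathbb EW\le\kappa'/2+k\lambda\le2n$. So conditions 2–4 hold for large $k$.

For condition 1, write $Q_{\Pi_i}=\theta G+(1-\theta)G_i$, where, with $|\mathbf n|=\sum_on_o$,

$$G(\mathbf n)=e^{-1}\prod_o\frac{4^{-n_o}}{n_o!},\qquad G_i(\mathbf n)=e^{-\lambda}\lambda^{|\mathbf n|}\,\mathbb E_{\nu_i}\prod_o\frac{P_{u,v}(o)^{n_o}}{n_o!}.$$

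The last product is a polynomial in $(u,v)$ of degree at most $|\mathbf n|$. By Lemma D.1, $G_0(\mathbf n)=G_1(\mathbf n)$ whenever $|\mathbf n|<j$. Also $G_i(\mathbf n)\le e(2\lambda)^{|\mathbf n|}G(\mathbf n)$, because $P_{u,v}(o)\le\frac12$. Therefore

$$\chi^2(Q_{\Pi_1}\|Q_{\Pi_0})\le\sum_{|\mathbf n|\ge j}\frac{(G_1-G_0)^2(\mathbf n)}{\theta G(\mathbf n)}\le\frac e\theta\sum_{t\ge j}\frac{(2\lambda)^{2t}}{t!}\le\frac{e^2(2\lambda)^{2j}}{\theta}\le\frac{2e^2(2c_0)^{2j}}k.$$

Since $1+\chi^2$ is multiplicative over products, condition 1 holds for small $c_0$. Lemma D.2 now gives

$$r^*(\mathcal C)\ge c\,\frac{k\lambda}n\ge c\min\Big\{1,\ \frac dn\Big(\frac{\sqrt\kappa}d\Big)^{1/j}\Big\}.\tag{4}$$

The classes grow with $\tau$, so (4) holds at every tolerance.

### D.3 POSITIVE TOLERANCE

Let $\tau>0$. Take $\mathcal C=\mathrm{ALL}(\tau)$ if $j=2$ and $\mathcal C=\mathrm{PROD}(\tau)$ if $j=4$. The idea is to spend the tolerance on a few heavier cells whose errors cancel the evidence coming from the light ones. Set

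$$L=\lceil\log(20k)\rceil,\qquad s=\frac1{40L},\qquad\lambda=\min\Big\{\frac s{40}\min\Big\{1,\frac{n\tau}k\Big\}^{1/j},\ \frac nk\Big\}.$$

For $0\le l\le L$, let $\lambda_l=\lambda+sl^2$, so that $\lambda_l\le L/20$. Define

$$\omega_0=1,\qquad\omega_l=2(-1)^l\binom{2L}{L+l}\Big/\binom{2L}L\quad(l\ge1),\qquad\beta_l=\omega_l(\lambda/\lambda_l)^j.$$

A finite difference of order $2L$ annihilates polynomials of lower degree. Hence $\sum_l\omega_lJ(l^2)=0$ for every polynomial $J$ of degree below $L$, and so

$$\sum_l\beta_l\lambda_l^t=0\qquad(j\le t<j+L).\tag{5}$$

From $|\omega_l|\le2$, $\lambda\le s/40$ and $j\ge2$, we obtain

$$\zeta:=\sum_l|\beta_l|\in[1,2],\qquad\sum_{l\ge1}|\beta_l|\lambda_l\le\frac{4\lambda^j}{s^{j-1}}\le\frac\lambda{10},\qquad\sum_l|\beta_l|\lambda_l^2\le2(L+1)\lambda^2.\tag{6}$$

Under $\Pi_i$, draw $l$ with probability $|\beta_l|/\zeta$ and set $W=\lambda_l$. Then draw $(u,v)$ from $\nu_i$ if $\beta_l>0$, and from $\nu_{1-i}$ if $\beta_l<0$.

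**Conditions 2 and 3.** Since $\beta_0=1$, we have $\Delta\ge\gamma\lambda/\zeta$. By (6), $|\mathbb E_{\Pi_0}[Wf]|\le\gamma\lambda/(10\zeta)$ and $k\mathbb EW\le1.1k\lambda\le2n$. The second-moment condition follows from (6) once $k/L$ is large.

**Condition 4.** Under $\Pi_0$, only cells drawn from $\nu_1$ use up tolerance, and they have $D_1,D_2\le1$. By (6), their total weight has expectation at most $4k\lambda^j/s^{j-1}$. The weight of all cells is at least $200n$. By Markov's inequality, with probability at least $0.99$ their total probability is at most $2k\lambda^j/(ns^{j-1})\le\tau$.

**Condition 1.** We have

$$Q_{\Pi_1}(\mathbf n)-Q_{\Pi_0}(\mathbf n)=\Big(\sum_l\frac{\beta_l}\zeta e^{-\lambda_l}\lambda_l^{|\mathbf n|}\Big)\,(\mathbb E_{\nu_1}-\mathbb E_{\nu_0})\prod_o\frac{P_{u,v}(o)^{n_o}}{n_o!}.$$

The second factor vanishes for $|\mathbf n|<j$. For any $a\ge j$, its absolute values sum to at most $2/a!$ over $|\mathbf n|=a$. Expand $e^{-\lambda_l}$ in the first factor. By (5), all terms of degree below $j+L$ cancel. Collecting the remaining terms by total degree $t$ gives

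$$\mathrm{TV}(Q_{\Pi_0},Q_{\Pi_1})\le\sum_{t\ge L}\frac{(2\max_l\lambda_l)^t}{t!}\le\sum_{t\ge L}\Big(\frac e{10}\Big)^t\le2e^{-L}\le\frac{0.1}k.$$

Total variation is subadditive over products, so condition 1 holds. Lemma D.2 gives

$$r^*(\mathcal C)\ge c\min\Big\{1,\ \frac d{n\log(2d)}\min\Big\{1,\frac{n\tau}d\Big\}^{1/j}\Big\}.$$

Combining this with (4) and the parametric term proves the lower bounds of Theorems 2.2 and 2.4. ∎

### D.4 THEOREM 2.5

We use the paired perturbation of Paninski [2008]. The parametric term covers $d=1$, so let $k=\lfloor d/2\rfloor\ge1$. Take $P_X=\widehat P_X$ uniform on $k$ pairs of cells.

Under the null, $(u,v)=(0,0)$ everywhere. This instance lies in $\mathrm{FULL}(0)$ and has $\psi^*=\frac12$.

Under the alternative, draw a uniform $\sigma\in\{\pm1\}^k$. Give the two cells of pair $i$ the values $\sigma_i(\eta,\eta)$ and $-\sigma_i(\eta,\eta)$, where $\eta^2=c_0\min\{1,\sqrt k/n\}$. For every $\sigma$,

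$$\psi^*=\frac12-\frac{\eta^2}{1/4-\eta^2}.$$

We have $\chi^2(P_{\eta,\eta}\|P_{0,0})=12\eta^2$. With $\sigma'$ an independent copy of $\sigma$, the divergence of the mixture of sample laws from the null therefore satisfies

$$1+\chi^2=\mathbb E\Big(1+\frac{12\eta^2\langle\sigma,\sigma'\rangle}k\Big)^n\le\exp\Big(\frac{72n^2\eta^4}k\Big)\le e^{72c_0^2}.$$

For small $c_0$, the total variation is at most $0.1$. The argument used for the parametric term then gives $r^*(\mathrm{FULL}(0))\ge2\eta^2\ge c\min\{1,\sqrt d/n\}$. ∎

This last bound also holds if the user may converse with a supplier who knows the distribution but sees the user's sample only through the user's messages. The null is a single distribution, so under the alternative a dishonest supplier can simply behave as the honest one would under the null.
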